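# Computational Thresholds at the Critical Point of the Spiked Matrix-Tensor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A spiked matrix above its BBP threshold makes it easy to recover a spiked tensor that shares one of its factors. We show that a matrix at or slightly below this threshold, whose own spike cannot be estimated, still helps by a polynomial factor. Let $\varepsilon$ be the signed relative distance of the matrix to the threshold. In dimension $N$, the tensor can be recovered in polynomial time once its signal-to-noise ratio is much larger than $1/\varepsilon$ above the critical window, $N^{1/3}$ inside it, and $\sqrt{N|\varepsilon|}$ below it. Without the matrix the scale is $\sqrt N$. These scales are optimal, up to logarithms, among methods that are arbitrary in the matrix and of logarithmic degree in the tensor. We also determine the detection threshold at higher degrees and match it near the critical point with subexponential algorithms. Ordinary low-degree polynomials miss the effect: at the critical point, polynomials of degree $N^{\Omega(1)}$ fail where a few singular value decompositions succeed.

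## 1. Introduction

One source of data can make another computationally tractable. The usual explanation is sequential: the easy modality reveals part of the latent structure, and this knowledge unlocks the hard one. That explanation presumes that something can be learned from the first modality. Can a modality that is too noisy to be learned still unlock another?

We study this question in the model of Tabanelli, Mergny, Zdeborová and Krzakala [1].

**The matrix-tensor model ---** Let $u,v,x,y$ be independent uniform unit vectors in dimensions $N_1=N$, $N_2$, $N_3$, $N_4$. The ratios $\alpha_k=N_k/N$ stay in a fixed compact subset of $(0,\infty)$. We observe

$$Y=Z+\sigma\,uv^T,\qquad \sigma^2=(1+\varepsilon)\sqrt{N_1N_2},$$

$$T=W+\tau\,u\otimes x\otimes y,\qquad \tau^2=\lambda\sqrt{N_3N_4},$$

where $Z$ and $W$ have independent standard Gaussian entries. This is the model of [1] with spherical priors, under the correspondence $1+\varepsilon=\sqrt{\alpha_2}/\Delta_m$ and $\lambda=\sqrt{\alpha_3\alpha_4}/\Delta_t$. The Baik–Ben Arous–Péché (BBP) threshold of the matrix is $\varepsilon=0$. Both $\varepsilon\in[-1,1]$ and $\lambda>0$ may depend on $N$.

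For fixed $\varepsilon>0$, it is shown in [1] that contracting $T$ with the top singular vector of $Y$ weakly recovers $x$ and $y$ when

$$\lambda>\frac{\alpha_2+\Delta_m}{\alpha_2-\Delta_m^2}.$$

The right side diverges like $1/\varepsilon$ as $\varepsilon\downarrow0$. For $\varepsilon\le0$ the analysis in [1] gives no recovery from an uninformed start, and the best known guarantee is to ignore $Y$ and run tensor PCA, which needs $\lambda\gtrsim\sqrt N$. We determine what happens between these two regimes.

**Main results ---**

i) The whole tensor spike can be recovered in polynomial time when $\lambda\gg\lambda_\star$, where

$$\lambda_\star=\begin{cases}1/\varepsilon, & \varepsilon\ge N^{-1/3},\\ N^{1/3}, & |\varepsilon|\le N^{-1/3},\\ \sqrt{N|\varepsilon|}, & \varepsilon\le -N^{-1/3}\end{cases}$$

(Theorem 3.1). Below the window, the algorithm contracts the tensor with about $N|\varepsilon|^3$ singular vectors of $Y$, none of which is an outlier.

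ii) Consider methods that may do anything with $Y$ and have degree $D\ge\log N$ in $T$. We determine their detection threshold up to a constant factor (Theorem 4.2). At logarithmic degree it equals $\lambda_\star$ up to logarithms, and the lower bound extends to estimation. Near the critical point, an algorithm running in time $N^{O(D)}$ matches the threshold. At $\varepsilon=0$ the required degree is of order $N/\lambda^3$, against $N/\lambda^2$ for the tensor alone. The proof determines all high moments of the posterior overlap of the spiked matrix, uniformly across the transition (Theorem 4.1).

iii) Polynomials of low degree in both $Y$ and $T$ predict the wrong exponent (Theorem 5.1). For $\varepsilon=0$ and $\lambda=N^\gamma$ with $1/3<\gamma<1/2$, they fail at detection up to degree $N^{1-2\gamma-o(1)}$ and at estimation up to degree $N^{(1-2\gamma)/3-o(1)}$. By i), both tasks take polynomial time.

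The lower bounds are unconditional theorems about the stated classes of functions. They do not rule out every efficient algorithm.

**Related works ---**

**Matrix side information** for tensor PCA goes back to Montanari and Richard [2], who initialized message passing with the top eigenvector of a spiked matrix. Mixed models were analyzed in [10] and [1], at fixed signal-to-noise ratios. We know of no earlier polynomial-time guarantee at $\lambda\ll\sqrt N$ for $\varepsilon\le0$.

**Tensor PCA** alone is solved by unfolding when $\lambda\gg\sqrt N$ [3, 4], and its degree-$D$ threshold is $\sqrt{N/D}$ [5]. Algorithms for this tradeoff appear in [6, 7], and logarithmic losses were removed in [8, 9]. Our subexponential algorithm borrows the lifting to symmetric tensors from [6, 7]. We apply it to the shared mode only and analyze it with an inequality of Haagerup and Thorbjørnsen [19].

**The critical window** $|\varepsilon|\lesssim N^{-1/3}$ was identified in [11, 12]. Bloemendal, Knowles, Yau and Yin [13] discovered that eigenvectors near the edge are biased toward a subcritical spike, and this bias is what our algorithm exploits. See [14] for limit laws of the critical overlaps. Our edge estimates are non-asymptotic versions of these facts without $N^{o(1)}$ losses, proved by the quadratic form method of [15, 16]. Du and Huang [17] established the overlap scale $N^{-1/3}$, with an exponential moment, for the unplanted critical Sherrington–Kirkpatrick model. Our lower bound needs a cubic tail in a planted model.

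**Low-degree polynomials** are a standard proxy for efficient algorithms [20, 5, 21, 22]. Recent counterexamples include [23, 24, 25, 26]. The closest is the second example of Buhai, Hsieh, Jain and Kothari [23], where a specially designed spectrum has a gap too small for polynomials to resolve. The degree needed to approximate top eigenvectors is studied in [27], and [28] expresses doubt about low-degree predictions at critical parameters. Our example is an additive Gaussian model with uniform priors that was introduced for other reasons. Unlike the examples of [25, 26], it does not survive a constant amount of extra noise.

## 2. Definitions

**Notations ---** The constants $c,C>0$ depend only on the range of the $\alpha_k$ and may change between lines. We write $\asymp$ for equality up to such constants, and assume $N$ large. "With high probability" means with probability tending to one. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. For tensors, $\|\cdot\|$ is the Euclidean norm, and $T\cdot a$ is the contraction along the mode to which $a$ belongs. We put $\varepsilon_-=\max(-\varepsilon,0)$ and $\|R\|_d=(\mathbb E|R|^d)^{1/d}$. An eigendecomposition is counted as polynomial in the size of the matrix.

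The inner product $r$ of two independent uniform unit vectors in $\mathbb R^n$ has density at most $C\sqrt n\,e^{-nr^2/2}$. It satisfies

$$\mathbb Ee^{tr}\le e^{t^2/2n},\qquad \mathbb Er^d=\frac{(d-1)!!}{n(n+2)\cdots(n+d-2)}\quad(d\text{ even}).\tag{2.1}$$

**The overlap scale ---** For real $D\ge1$, let $\omega_D=(D/N)^{1/3}$ and

$$q_D=\begin{cases}\max(\varepsilon,\omega_D), & \varepsilon\ge0,\\ \min\big(\omega_D,\sqrt{D/(N|\varepsilon|)}\big), & \varepsilon<0.\end{cases}\tag{2.2}$$

Then $\lambda_\star=1/q_1$. As functions of $D$, $q_D$ is nondecreasing and $q_D/\sqrt D$ is nonincreasing.

**Definition 2.1** (Sequential spectral methods). The algorithm $\mathtt{SEQ}(k,1)$ has four steps.

1. Compute the top $k$ left singular vectors $u_1,\dots,u_k$ of $Y$.
2. Form the matrices $M_i=T\cdot u_i\in\mathbb R^{N_3\times N_4}$.
3. Let $\hat x$ be the top eigenvector of $\sum_iM_iM_i^T$.
4. Let $(\hat u,\hat y)$ be the top singular pair of $T\cdot\hat x$, and let $\hat v=Y^T\hat u/\|Y^T\hat u\|$.

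For $D\ge2$, the algorithm $\mathtt{SEQ}(k,D)$ replaces step 3 by a singular vector computation in dimension $O(Nk^D)$, specified in Appendix B.

If $k>\min(N_1,N_2)$, step 1 uses a full orthonormal basis of $\mathbb R^N$. All values of $k$ below are $O(N)$, so this convention changes $k$ by a bounded factor and makes Proposition 3.1 trivial. The estimator $\hat x$ of $\mathtt{SEQ}(1,1)$ is that of [1].

**Definition 2.2** (Low-degree classes). Let $\mathcal C_D$ be the set of polynomials of degree at most $D$ in $T$ whose coefficients are arbitrary square-integrable functions of $Y$. Let $\mathcal P_D\subset\mathcal C_D$ be the subset whose coefficients are polynomials of degree at most $D$ in $Y$.

Write $\mathbb P$ for the model, and $\mathbb Q$ for the model with the same $\varepsilon$ and with $\lambda=0$. For a class $\mathcal F$, set

$$\mathrm{Adv}(\mathcal F)=\sup_{f}\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\mathrm{Var}_{\mathbb Q}f}},\qquad \mathrm{Corr}(\mathcal F)=\sup_f\frac{\mathbb E_{\mathbb P}\langle f,xx^T\rangle}{\sqrt{\mathbb E_{\mathbb P}\|f\|_F^2}}.$$

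The first supremum is over $f\in\mathcal F$, and the second is over matrices with entries in $\mathcal F$.

If $\mathrm{Adv}(\mathcal F)\to0$, no function in $\mathcal F$ separates $\mathbb P$ from $\mathbb Q$, even weakly. The least mean square error for $xx^T$ over either class is $1-\mathrm{Corr}^2$.

## 3. Efficient algorithms: the performance of sequential PCA

The first step is to measure how much of $u$ lies in the span of the top singular vectors.

**Proposition 3.1.** *There is $c_0\in(0,1]$ with the following property. Let $1\le k\le\min(N_1,N_2)$, assume $\varepsilon\ge-c_0\omega_k$, and put $m_k=\max(\varepsilon,\omega_k)$. With probability at least $1-Ce^{-cNm_k^3}$,*

$$\sum_{i\le k}\langle u,u_i\rangle^2\ge c\,m_k.$$

The proof is in Appendix A. Define $k(D)=D+\lceil N(\varepsilon_-/c_0)^3\rceil$. Checking the cases $\varepsilon\ge-\omega_D$ and $\varepsilon<-\omega_D$ separately gives

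$$\varepsilon\ge-c_0\omega_k\quad\text{and}\quad m_k\sqrt{D/k}\asymp q_D\qquad\text{for }k=k(D).\tag{3.1}$$

**Theorem 3.1.** *Assume one of the following.*

*(i) $D=1$ and $\lambda/\lambda_\star\to\infty$.*

*(ii) $D\ge2$, $D+N\varepsilon_-^3\le N/\log N$ and $\lambda q_D\to\infty$.*

*Let $k_0=\lceil\min(\lambda q_D,\log N)\rceil$ and $k=k(D+k_0)$. Then $\mathtt{SEQ}(k,D)$ runs in time $N^{O(D)}$, and in probability*

$$\langle\hat u,u\rangle^2,\ \langle\hat x,x\rangle^2,\ \langle\hat y,y\rangle^2\to1,\qquad \langle\hat v,v\rangle^2-\frac{\sigma^2}{\sigma^2+N_2}\to0.$$

*The test $\|T\cdot\hat x\|\ge\tau/2$ distinguishes $\mathbb P$ from $\mathbb Q$ with high probability. If $N\varepsilon^3\to+\infty$ and $\lambda\varepsilon\to\infty$, the same conclusions hold for $\mathtt{SEQ}(1,1)$.*

**Proof.** Let $a=(\langle u,u_i\rangle)_{i\le k}$ and $\mu=\lambda\|a\|^2$. We have $Nm_k^3\ge k_0\to\infty$. By Proposition 3.1 and (3.1), with high probability

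$$\mu\sqrt{D/k}\ \ge\ c\lambda\,q_{D+k_0}\sqrt{\frac D{D+k_0}}\ \ge\ \frac{c\lambda q_D}{\sqrt{1+k_0}}\to\infty.\tag{3.2}$$

For the last assertion, where $k=D=1$, the proposition directly gives $\mu\ge c\lambda\varepsilon\to\infty$.

Condition on $Y,u,v,x,y$. Since the $u_i$ are orthonormal, $M_i=\tau a_ixy^T+W_i$ with independent standard Gaussian matrices $W_i$.

Suppose $D=1$. Let $G=[W_1,\dots,W_k]$ and $g=\sum_ia_iW_iy/\|a\|$, which is a standard Gaussian vector. Then

$$\sum_iM_iM_i^T-kN_4I=\tau^2\|a\|^2xx^T+\tau\|a\|(xg^T+gx^T)+(GG^T-kN_4I).$$

The first term has norm of order $\mu N$. With high probability the second has norm at most $C\sqrt\mu\,N$, and the third at most $C\sqrt k\,N$ by the usual bound on Gaussian sample covariances [30]. By (3.2) and the Davis–Kahan theorem, $\langle\hat x,x\rangle^2\to1$. For $D\ge2$, Appendix B derives the same conclusion from (3.2).

Finally, a net argument on the three spheres gives $\sup_{\|w\|=1}\|W\cdot w\|\le C\sqrt N$ with high probability. Since $q_D\le1$, we have $\lambda\to\infty$, so this bound is $o(\tau)$. Thus $T\cdot\hat x=\pm\tau uy^T+o(\tau)$ in operator norm under $\mathbb P$, while $\|T\cdot\hat x\|=o(\tau)$ under $\mathbb Q$. This proves the claims about $\hat u$, $\hat y$ and the test. The claim about $\hat v$ follows from $\pm Y^T\hat u=\sigma v+Z^Tu+o(\sqrt N)$. ∎

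The gain below the window comes from pooling many singular vectors. In the closely related spiked covariance model, a single top eigenvector has squared overlap of order $1/(N\varepsilon^2)$ with the spike [13]. This suggests that the one-vector method needs $\lambda\gtrsim N\varepsilon^2$, which is worse than discarding $Y$ once $\varepsilon_-\gg N^{-1/4}$. Theorem 3.1 improves on $\sqrt N$ whenever $\varepsilon_-\to0$.

## 4. Optimal transitions with unrestricted use of the matrix

Let $u'$ be a sample from the posterior of $u$ given $Y$ alone, and put $R=\langle u,u'\rangle$. Given $Y$, the vectors $u$ and $u'$ are independent and identically distributed, so

$$\mathbb E[R^d\mid Y]=\big\|\mathbb E[u^{\otimes d}\mid Y]\big\|^2.$$

**Theorem 4.1.** *Uniformly in $\varepsilon\in[-1,1]$, for even $d\ge2$,*

$$\|R\|_d\le C\,q_{\max(d,\log N)},\qquad\text{and}\qquad \|R\|_d\ge c\,q_d\ \text{ if }d\le N.$$

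**Proof.** See Appendix C. ∎

In particular, $\mathbb ER^2\to0$ when $\varepsilon\le o(1)$. In that range no function of $Y$ weakly recovers $u$.

**Theorem 4.2.** *Let $\log N\le D\le N$.*

*(i) If $\lambda q_D\le c$, then $\mathrm{Adv}(\mathcal C_D)\le C\lambda q_D$.*

*(ii) If $\lambda q_D\ge C$, then $\mathrm{Adv}(\mathcal C_D)\ge e^D$.*

*(iii) $\mathrm{Corr}(\mathcal C_D)^2\le C\,(1/N+\lambda D\,q_{\log N})$.*

**Proof.** For $f\in\mathcal C_D$, let $F_d(Y)=\mathbb E_W\nabla_T^df(Y,W)/\sqrt{d!}$ be its Hermite coefficient tensors. They are symmetric and otherwise arbitrary. Put $X=\tau u\otimes x\otimes y$. Parseval's identity and Taylor's formula give

$$\mathbb E_Wf(Y,W)^2=\sum_{d=0}^D\|F_d\|^2,\qquad \mathbb E_Wf(Y,X+W)=\sum_{d=0}^D\frac{\langle F_d,X^{\otimes d}\rangle}{\sqrt{d!}}.\tag{4.1}$$

Since $x$ and $y$ are independent of $(u,Y)$,

$$\frac1{d!}\big\|\mathbb E[X^{\otimes d}\mid Y]\big\|^2=\pi_d\,\mathbb E[R^d\mid Y],\qquad \pi_d:=\frac{\tau^{2d}}{d!}\,\mathbb E\langle x,x'\rangle^d\,\mathbb E\langle y,y'\rangle^d,\tag{4.2}$$

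where $x',y'$ are independent copies of $x,y$. For odd $d$, $\pi_d=0$. For even $d\ge2$ we have $1/d\le((d-1)!!)^2/d!\le1$. Hence (2.1) gives $\pi_d\le\lambda^d$, and also $\pi_d\ge(c\lambda)^d$ when $d\le N$.

The term $F_0(Y)$ has the same mean under $\mathbb P$ and $\mathbb Q$. The Cauchy–Schwarz inequality and its equality case therefore give

$$\mathrm{Adv}(\mathcal C_D)^2=\sum_{2\le d\le D,\ d\text{ even}}\pi_d\,\mathbb ER^d.$$

By Theorem 4.1, each term is at most $(C\lambda q_D)^d$, which proves (i). The term with the largest even $d$ is at least $(c\lambda q_D)^d$, which proves (ii). Part (iii) is proved in Appendix D. ∎

Thus the degree-$D$ detection threshold is of order $1/q_D$. In the range of Theorem 3.1(ii), recovery is achieved at the same scale in time $N^{O(D)}$. For $\varepsilon\le0$, solving $\lambda q_D\asymp1$ gives

$$D\asymp\frac N{\lambda^3}+\frac{N|\varepsilon|}{\lambda^2}.$$

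At logarithmic degree, $q_1\le q_{\log N}\le q_1\sqrt{\log N}$, so (i) and (iii) match Theorem 3.1(i) up to logarithms.

We do not claim that the dependence on $D$ in (iii) is sharp. The sharp bound (i) is also relevant to recovery: when $\lambda\to\infty$, any unit vector $\hat x$ that has constant overlap with $x$ with high probability gives a test, by thresholding $\|T\cdot\hat x\|$.

## 5. Ordinary low-degree polynomials miss the transition

**Theorem 5.1.** *Let $\log N\le D\le N$, assume $\varepsilon\le1/D$, and put $\eta=\lambda\sqrt{D\log N/N}$. If $\eta\le c$, then*

$$\mathrm{Adv}(\mathcal P_D)\le C\eta,\qquad \mathrm{Corr}(\mathcal P_D)^2\le C\,(1/N+D\eta).$$

**Proof.** We use a form of the noise stability of low-degree polynomials, a principle used for lower bounds in [29].

> **Lemma 5.1.** *Let $Y'=Y+\sqrt\nu\,Z'$, where $Z'$ is fresh standard Gaussian noise. For each polynomial $g$ of degree at most $D$ there is a polynomial $\tilde g$, depending linearly on $g$, such that*
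>
> $$\mathbb E_{Z'}\tilde g(Y')=g(Y),\qquad \mathbb E[\tilde g(Y')^2\mid u,v]\le(1+\nu)^D\,\mathbb E[g(Y)^2\mid u,v].$$

To prove the lemma, take $\tilde g=e^{-\nu\Delta/2}g$, where $\Delta$ is the Laplacian. Averaging over $Z'$ applies $e^{\nu\Delta/2}$, which gives the identity. The operator $e^{-\nu\Delta/2}$ commutes with translations, so for the inequality we may center $Y$ at $\sigma uv^T$. The operator maps the Hermite polynomial $e^{-\Delta/2}z^{\mathbf j}$ for variance $1$ to the Hermite polynomial $e^{-(1+\nu)\Delta/2}z^{\mathbf j}$ for variance $1+\nu$. The squared norms of these polynomials are $\mathbf j!$ and $(1+\nu)^{|\mathbf j|}\mathbf j!$. Orthogonality gives the inequality.

For $1\le d\le D$, choose $1+\nu=(1+1/D)(1+d/D)$, so that $(1+\nu)^D\le e^{1+d}$. The matrix $Y'/\sqrt{1+\nu}$ follows our model with a parameter $\varepsilon'\le-d/(2D)$. By (2.2), its overlap scale satisfies

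$$q'_{\max(d,\log N)}\le\sqrt{2D\log N/N}.\tag{5.1}$$

If $f\in\mathcal P_D$, the entries of $F_d(Y)$ are polynomials of degree at most $D$. Apply the lemma to them, and then apply (4.2), Theorem 4.1 and (5.1) to $Y'$. For even $d\ge2$ this gives

$$\frac{\mathbb E\langle F_d(Y),X^{\otimes d}\rangle}{\sqrt{d!}}=\frac{\mathbb E\langle\tilde F_d(Y'),X^{\otimes d}\rangle}{\sqrt{d!}}\le(C\eta)^{d/2}\big(\mathbb E\|F_d(Y)\|^2\big)^{1/2}.$$

For odd $d$ the left side vanishes. Summing with Cauchy–Schwarz proves the first bound.

For the second, take $d=1$ and apply the lemma to $f(\cdot,T)$, conditionally on $T$ and the latent vectors. The correlation with $xx^T$ is unchanged, and the second moment grows by a factor at most $e^2$. The new estimator belongs to $\mathcal C_D$ for the model with parameter $\varepsilon'$. Theorem 4.2(iii) and (5.1) finish the proof. ∎

Substituting into Theorems 3.1 and 5.1 gives two examples.

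**Corollary 5.1.** *Let $\lambda=N^\gamma$.*

*(a) If $\varepsilon=0$ and $1/3<\gamma<1/2$, detection and recovery of $u,x,y$ succeed in polynomial time. Yet $\mathrm{Adv}(\mathcal P_D)\to0$ for $D\le N^{1-2\gamma}/\log^2N$, and $\mathrm{Corr}(\mathcal P_D)\to0$ for $D\le N^{(1-2\gamma)/3}/\log N$.*

*(b) If $\varepsilon=N^{-b}$ with $0<b<1/3$ and $b<\gamma<(1-b)/2$, then $\mathtt{SEQ}(1,1)$ succeeds. Yet $\mathrm{Adv}(\mathcal P_D)\to0$ for $D\le N^b$.*

For small $b$, the method of [1] thus beats the low-degree prediction for $\lambda$ by almost a factor $\sqrt N$.

These examples contradict the informal principle that degree $O(\log N)$ captures polynomial time on natural problems [22, Hypothesis 3.1]. They are not counterexamples to the formal conjecture of [20], which assumes a product null and adds a constant amount of noise. In (a), the algorithm tolerates constant extra noise on $T$, but its guarantee allows only extra variance $o(N^{2\gamma-1})$ on $Y$.

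## 6. Conclusion

A modality does not have to be learnable in order to help. A critical matrix lowers the tensor threshold from $N^{1/2}$ to $N^{1/3}$, and a subcritical one still lowers it by a factor $\sqrt{|\varepsilon|}$. To obtain this gain, the curriculum passes a subspace from the first stage to the second.

The relevant measure of complexity is the degree in the tensor alone. Spectral computations on the matrix are cheap even when they have high degree, and charging for that degree gives the wrong threshold.

We have not determined the constants in these thresholds or the sharp degree for estimation. It also remains open whether hardness below $\lambda_\star$ follows from the hardness of ordinary tensor PCA by a reduction.

## Appendix A. The spectral edge of the matrix

### A.1 A quadratic form estimate

Fix $u,v$ and rotate so that $u=e_1$. Bidiagonalize $Y$ by alternating right and left Householder reflections, as in [12]. The left reflections fix $e_1$.

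Let $\ell=\min(2N_1,2N_2+1)$. Put $\gamma_j=\sqrt{N_2}$ for odd $j$ and $\gamma_j=\sqrt{N_1}$ for even $j$. The bidiagonal entries $J_1,\dots,J_{\ell-1}$ are independent. The first is the norm of the first row of $Y$. For $j\ge2$, $J_j$ has the $\chi$ distribution with $\gamma_j^2-\lfloor j/2\rfloor$ degrees of freedom. We set $J_\ell=0$, which agrees with this formula.

Let $J$ be the symmetric tridiagonal $\ell\times\ell$ matrix with zero diagonal and off-diagonal entries $J_j$. Its $\min(N_1,N_2)$ largest eigenvalues are the singular values of $Y$. The corresponding unit eigenvectors have first coordinates $\pm\langle u,u_i\rangle/\sqrt2$. Set

$$E=\sqrt{N_1}+\sqrt{N_2},\qquad z_s=E+\sqrt N s^2,\qquad H_s=(z_sI-J)/\sqrt N,$$

$$h^2=\sqrt{N_2}/E,\qquad \beta=\sqrt{\alpha_2}\Big(\sqrt{1+\varepsilon\sqrt{N_1}/E}-1\Big).$$

The number $\beta$ has the sign of $\varepsilon$, and $|\beta|\asymp|\varepsilon|$.

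To $w\in\mathbb R^\ell$ associate the sequence with $\varphi_1=w_1/h$, $\varphi_j=w_j$ for $2\le j\le\ell$, and $\varphi_j=0$ for $j>\ell$. Write $\nabla\varphi_j=\varphi_{j+1}-\varphi_j$ and

$$\mathcal E_s(\varphi)=\sum_{j\ge1}(\nabla\varphi_j)^2+\sum_{j\ge1}(s^2+j/N)\varphi_j^2.$$

Telescoping $\varphi_j^2$ gives

$$\varphi_j^2\le2\|\varphi\|\,\|\nabla\varphi\|\le\mathcal E_s(\varphi)/s.\tag{A.1}$$

**Lemma A.1.** *Let $N^{-1/3}\le s\le1$. With probability at least $1-Ce^{-cNs^3}$, every $w$ satisfies*

$$c\,\mathcal E_s(\varphi)\le w^TH_sw+2\beta\varphi_1\varphi_2\le C\,\mathcal E_s(\varphi).$$

**Proof.** Put $J_1'=hJ_1$ and $J_j'=J_j$ for $j\ge2$. Let $V_j=\gamma_j-\mathbb EJ_j'$ and $\xi_j=J_j'-\mathbb EJ_j'$. The choice of $h$ gives $E\|w\|^2=\sum_{j\le\ell}\gamma_j(\varphi_j^2+\varphi_{j+1}^2)$. Hence

$$w^T(EI-J)w=\sum_{j\le\ell}\big[\gamma_j(\nabla\varphi_j)^2+2V_j\varphi_j\varphi_{j+1}\big]-2\sum_{j\le\ell}\xi_j\varphi_j\varphi_{j+1}.$$

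Each $J_j$ is a 1-Lipschitz function of a Gaussian vector. Therefore $\mathbb EJ_j^2-1\le(\mathbb EJ_j)^2\le\mathbb EJ_j^2$ and $\mathbb Ee^{t\xi_j}\le e^{t^2/2}$.

*The mean.* Since $h^2\mathbb EJ_1^2=N_2(1+\varepsilon\sqrt{N_1}/E)$, we have $V_1=-\sqrt N\beta+O(N^{-1/2})$. For $j\ge2$ we have $V_j\asymp j/\sqrt N$ and $V_j\le\gamma_j$. The bracket can be written in two ways:

$$(\gamma_j-V_j)(\nabla\varphi_j)^2+V_j(\varphi_j^2+\varphi_{j+1}^2)=\Big(\gamma_j-\frac{V_j}2\Big)(\nabla\varphi_j)^2+\frac{V_j}2(\varphi_j+\varphi_{j+1})^2.$$

For $j\ge2$ it is therefore comparable to $\gamma_j(\nabla\varphi_j)^2+V_j(\varphi_j^2+\varphi_{j+1}^2)$. After division by $\sqrt N$, the errors of order $1/N$ at $j=1$ are absorbed by $s^2\|w\|^2$. This proves the claim with $\mathbb EH_s$ in place of $H_s$.

*The fluctuation.* Set $\xi_j=0$ for $j>\ell$. Let $L=\lceil1/s\rceil$, and for $b\ge0$ put $I_b=\{bL+1,\dots,(b+1)L\}$ and $s_b^2=s^2+bL/N$. Let $\Xi_b$ be the largest absolute partial sum of the $\xi_j$ from the start of $I_b$. Doob's inequality gives, for $\delta>0$,

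$$\mathbb P(\Xi_b>\delta\sqrt Ns_b)\le2\exp\big(-\delta^2(Ns^3/4+b/2)\big).$$

Put $g_j=\varphi_j\varphi_{j+1}$. The last value of $|g_j|$ in a block is at most its block average plus the total variation of $g$ on the block. Summation by parts then gives

$$\Big|\sum_{j\in I_b}\xi_jg_j\Big|\le\Xi_b\sum_{j\in I_b}\big(s|g_j|+2|g_{j+1}-g_j|\big).$$

Since $g_{j+1}-g_j=\varphi_{j+1}(\nabla\varphi_j+\nabla\varphi_{j+1})$ and $s\le s_b$,

$$s_b\big(s|g_j|+2|g_{j+1}-g_j|\big)\le C\big(s_b^2(\varphi_j^2+\varphi_{j+1}^2)+(\nabla\varphi_j)^2+(\nabla\varphi_{j+1})^2\big).$$

Also $s_b^2\le s^2+j/N$ on $I_b$. So if $\Xi_b\le\delta\sqrt Ns_b$ for all $b$, then $|\sum_j\xi_jg_j|\le C\delta\sqrt N\,\mathcal E_s(\varphi)$. Choose a small constant $\delta$ and sum the failure probabilities over $b$. ∎

We record two consequences. First, by (A.1) there is $c_1\in(0,1]$ such that, on the event of the lemma,

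$$w^TH_sw\asymp\mathcal E_s(\varphi)\quad\text{for all }w,\qquad\text{if }|\varepsilon|\le c_1s.\tag{A.2}$$

Second, let $w^\circ$ correspond to $\varphi_j^\circ=(1-(j-1)/\lceil2/s\rceil)_+$. Since $Ns^3\ge1$,

$$\varphi_1^\circ=1,\qquad\varphi_2^\circ\ge\tfrac12,\qquad\|w^\circ\|^2\le3/s,\qquad\mathcal E_s(\varphi^\circ)\le Cs.$$

Hence there is $C_1\ge1$ such that, on the same event,

$$(w^\circ)^TH_sw^\circ\le Cs-\beta<0\qquad\text{if }\varepsilon\ge C_1s.\tag{A.3}$$

A failure probability $Ce^{-cNs^3}$ is vacuous for $s<N^{-1/3}$ once $C$ is large. We may therefore assume $s\ge N^{-1/3}$ in the rest of this appendix.

### A.2 The largest singular value

**Lemma A.2.** *Let $0<s\le1/C_1$.*

*(a) If $|\varepsilon|\le c_1s$, then $\mathbb P(\|Y\|>z_s)\le Ce^{-cNs^3}$.*

*(b) If $M$ is deterministic and $\|M\|^2\ge(1+C_1s)\sqrt{N_1N_2}$, then $\mathbb P(\|Z+M\|\le z_s)\le Ce^{-cNs^3}$.*

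**Proof.** Part (a) follows from (A.2). Part (b) follows from (A.3) when $M$ has rank one and equality holds in the hypothesis.

In general, $M\mapsto\mathbb P(\|Z+M\|\le z_s)$ is log-concave by Prékopa's theorem. It is unchanged when signs are flipped in the singular value expansion of $M$. The leading term of that expansion, multiplied by any number in $[0,1]$, is a convex combination of these sign-flipped matrices. Replacing $M$ by such a multiple can therefore only increase the probability, which reduces (b) to the first case. ∎

### A.3 Proof of Proposition 3.1

Write $\omega=\omega_k\le1$. Set $c_0=c_1\delta$, where $\delta\in(0,1]$ is a constant chosen below.

*Case $|\varepsilon|\le c_0\omega$.* Take $s=\delta\omega$ and work on the event where (A.2) holds. Let $L=\lceil1/\omega\rceil$. Require $\varphi$ to sum to zero on each of the first $k$ blocks of length $L$. This defines a subspace of codimension at most $k$.

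On each of these blocks, $\sum\varphi_j^2\le L^2\sum(\nabla\varphi_j)^2$. Beyond them, $j/N\ge kL/N\ge\omega^2$. Thus $\mathcal E_s(\varphi)\ge\omega^2\|\varphi\|^2/4$ on the subspace. By the min-max principle, all eigenvalues of $H_s$ except the $k$ smallest are at least $c\omega^2$.

Let $P$ project onto the $k$ lowest eigenvectors of $H_s$, and put $r=(I-P)w^\circ$. Since $H_s$ is positive,

$$r^TH_sr\le(w^\circ)^TH_sw^\circ\le Cs.$$

Hence $\|r\|^2\le Cs/\omega^2$. By (A.2), the sequence associated with $r$ has $\|\nabla\varphi\|^2\le Cs$. Now (A.1) gives $r_1^2\le Cs/\omega=C\delta$, with $C$ independent of $\delta$.

Choose $\delta$ so that $|r_1|\le h/2$. Then $\langle Pe_1,w^\circ\rangle=h-r_1\ge h/2$, and

$$\sum_{i\le k}\langle u,u_i\rangle^2=2\|Pe_1\|^2\ge\frac{h^2}{2\|w^\circ\|^2}\ge c\,\omega=c\,m_k.$$

*Case $\varepsilon>c_0\omega$.* Take $s=\varepsilon/C_1$, so that $s\asymp m_k$. By (A.3), the lowest unit eigenvector $w$ of $H_s$ has $w^TH_sw<0$. Lemma A.1 and (A.1) give

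$$c\,\mathcal E_s(\varphi)\le2\beta|\varphi_1\varphi_2|\le Cs|\varphi_1|\sqrt{\mathcal E_s(\varphi)/s}.$$

Since $\mathcal E_s(\varphi)\ge s^2$, we get $\varphi_1^2\ge c\,\mathcal E_s(\varphi)/s\ge cs$. So already $\langle u,u_1\rangle^2\ge c\,m_k$. ∎

## Appendix B. The algorithm at level $D$

### B.1 Detailed expression

Let $n=\max(N_3,N_4)$. Pad each $M_i^T$ to size $n\times n$ with fresh standard Gaussian entries. Add $\sqrt{-1}$ times a fresh standard Gaussian matrix, and divide by $\sqrt{2n}$. With $x,y$ padded by zeros, the result is

$$\tilde M_i=G_i+\sqrt{\mu'}\,b_i\,yx^T,\qquad b=\frac a{\|a\|},\qquad\mu'=\frac{\tau^2\|a\|^2}{2n}\asymp\mu.$$

Conditionally on $Y$ and the latent vectors, the $G_i$ have independent complex Gaussian entries of variance $1/n$.

Define $A_i:\mathrm{Sym}^{D-1}(\mathbb R^k)\to\mathrm{Sym}^D(\mathbb R^k)$ by $A_i\phi=\mathrm{Sym}(e_i\otimes\phi)$, where $\mathrm{Sym}$ is the orthogonal projection onto symmetric tensors. In the orthonormal basis indexed by multi-indices $\mathbf j$, this reads $A_ie_{\mathbf j}=\sqrt{(j_i+1)/D}\;e_{\mathbf j+e_i}$. Hence

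$$\sum_iA_iA_i^T=I,\qquad\sum_iA_i^TA_i=\kappa I,\qquad\kappa=\frac{k+D-1}D\in[1,2k/D].$$

The new step 3 computes a top right singular vector $\psi$ of

$$S=\sum_iA_i\otimes\tilde M_i.$$

View $\psi$ as a matrix $\Psi$ with $n$ columns. The output $\hat x$ is the top eigenvector of the leading $N_3\times N_3$ block of $\mathrm{Re}(\Psi^*\Psi)$.

### B.2 Analysis

We use the following upper estimate of Haagerup and Thorbjørnsen.

> **Lemma B.1** ([19]). *Let $\kappa\ge1$, $\|\sum A_i^*A_i\|\le\kappa$ and $\|\sum A_iA_i^*\|\le1$. Let the $G_i$ be independent $n\times n$ matrices of independent complex Gaussians with variance $1/n$, and put $S_0=\sum A_i\otimes G_i$. For $0\le t\le n/(2\kappa)$,*
>
> $$\mathbb E\exp(tS_0^*S_0)\preceq\exp\big((\sqrt\kappa+1)^2t+(\kappa+1)^2t^2/n\big)\,I.$$

Write $S=S_0+\sqrt{\mu'}\,A\otimes yx^T$, where $A=\sum_ib_iA_i$ has norm at most one. Let $\phi=b^{\otimes(D-1)}$ and $\psi_0=\phi\otimes x$, so that $\|A\phi\|=1$. Three bounds hold with high probability.

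1. $\|S_0\|^2\le\kappa+C\sqrt\kappa$. Take the trace in Lemma B.1 with $t=n/(2\kappa^{3/2})$. Markov's inequality gives
$$\mathbb P\big(\|S_0\|^2\ge(\sqrt\kappa+1)^2+K\sqrt\kappa\big)\le nk^{D-1}e^{-(K/2-1)n/\kappa}.$$
Under hypothesis (ii), $k\le CN/\log N$, so $n/\kappa\ge cD\log N$. A large constant $K$ makes the bound tend to zero.

2. $\|S_0\psi_0\|^2\ge\kappa-\sqrt\kappa$. The vector $S_0\psi_0$ is complex Gaussian with covariance $n^{-1}(\sum_iA_i\phi\phi^TA_i^T)\otimes I$. This covariance has trace $\kappa$ and norm at most $1/n$. So $\|S_0\psi_0\|^2$ has mean $\kappa$ and variance at most $\kappa/n$.

3. $\|(I\otimes y^T)S_0\|\le C$. This operator equals $(\sum_iA_i\otimes e_i^T)(I\otimes\Gamma)$, where $\Gamma$ is the $k\times n$ Gaussian matrix with rows $y^TG_i$. The first factor has norm one, and $\|\Gamma\|\le C$ because $k\le Cn$.

Expand both sides of $\|S\psi_0\|^2\le\|S\psi\|^2$. By bound 3 the cross terms are $O(\sqrt{\mu'})$, so

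$$\kappa-\sqrt\kappa+\mu'-C\sqrt{\mu'}\le\kappa+C\sqrt\kappa+\mu'\|\Psi x\|^2+C\sqrt{\mu'}.$$

By (3.2), $\mu'/\sqrt\kappa\to\infty$, and therefore $\|\Psi x\|^2\to1$. The block $\rho$ that defines $\hat x$ is positive semidefinite, has trace at most one, and satisfies $x^T\rho x=\|\Psi x\|^2$. Thus $\|\rho-xx^T\|_F^2\le2-2x^T\rho x\to0$, which gives $\langle\hat x,x\rangle^2\to1$. ∎

## Appendix C. Moments of the posterior overlap

### C.1 Upper bound

We use a second moment argument truncated on a typical event, in the spirit of [18]. Here the event is that $\|Y\|$ is not too large. Two correlated spikes would create a larger singular value, and excluding it produces the cubic exponent.

**Lemma C.1.** *There is a constant $C_2$ such that, for $0<t\le1$,*

$$\mathbb P(|R|\ge t)\le CN^{1/4}e^{-cN|\varepsilon|t^2}\qquad\text{if }\varepsilon<0,$$

$$\mathbb P(|R|\ge t)\le CN^{1/4}e^{-cNt^3}\qquad\text{if }t\ge C_2|\varepsilon|.$$

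**Proof.** Let $\Lambda_{uv}=\exp(\sigma u^TYv-\sigma^2/2)$, and let $\Lambda$ be its average over the prior. Draw $(u',v')$ from the posterior. The law of $(u,v,u',v',Y)$ has density $\Lambda_{uv}\Lambda_{u'v'}/\Lambda$ with respect to independent priors and a pure-noise matrix. Also $\mathbb P(\Lambda<\delta)\le\delta$ for every $\delta>0$.

Fix $z\in(0,\infty]$. Split on the events $\{\|Y\|>z\}$ and $\{\Lambda<\delta\}$, complete the square in $\Lambda_{uv}\Lambda_{u'v'}$, and optimize $\delta$. This gives

$$\mathbb P(|R|\ge t)\le\mathbb P(\|Y\|>z)+2\sqrt K,\qquad K=\mathbb E_0\Big[\mathbf 1_{|r|\ge t}\,e^{\sigma^2rr'}\,\mathbb P_Z(\|Z+M\|\le z)\Big].\tag{C.1}$$

Here $\mathbb E_0$ is over independent priors, $r=\langle u,u'\rangle$, $r'=\langle v,v'\rangle$ and $M=\sigma(uv^T+u'v'^T)$.

Integrate over $r'$ using (2.1), and then use the density bound for $r$. For any function $p\ge0$,

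$$\mathbb E_0\big[e^{\sigma^2rr'}p(|r|)\big]\le C\sqrt N\int_0^1e^{N((1+\varepsilon)^2-1)r^2/2}\,p(r)\,dr.\tag{C.2}$$

If $\varepsilon<0$, then $(1+\varepsilon)^2-1\le-|\varepsilon|$. Taking $z=\infty$ proves the first bound.

For the second, take $z=z_s$ with $s=t/(2C_1)$. If $C_2$ is large, Lemma A.2(a) gives $\mathbb P(\|Y\|>z)\le Ce^{-cNt^3}$. The region $rr'<0$ contributes at most $C\sqrt Ne^{-Nt^2/2}$ to $K$.

Now suppose $rr'\ge0$ and $|r|\ge t$. Flipping the signs of both $u'$ and $v'$ if necessary, we may assume $r,r'\ge0$. Testing $M$ against $u+u'$ and $v+v'$ gives

$$\|M\|^2\ge\sigma^2(1+r)(1+r')\ge(1+r/2)\sqrt{N_1N_2},$$

provided $C_2\ge4$. Apply Lemma A.2(b) with parameter $r/(2C_1)\ge s$ to get $\mathbb P_Z(\|Z+M\|\le z)\le Ce^{-cNr^3}$.

Finally, $(1+\varepsilon)^2-1\le3|\varepsilon|\le3r/C_2$. For large $C_2$, (C.2) gives $K\le C\sqrt Ne^{-cNt^3}$. Insert this into (C.1). ∎

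For real $d\ge\log N$ we have $N^{1/(4d)}\le e^{1/4}$. Integrating the two tails gives

$$\|R\|_d\le C\sqrt{d/(N|\varepsilon|)}\quad(\varepsilon<0),\qquad\|R\|_d\le C(|\varepsilon|+\omega_d).$$

Use the first bound when $\varepsilon<-\omega_d$ and the second otherwise. This gives $\|R\|_d\le Cq_d$. Smaller $d$ follow from the monotonicity of $L^d$ norms.

### C.2 Lower bound

Let $d\le N$ be even, and take $k=k(K_0d)$ for a large integer constant $K_0$. Let $P$ project onto $u_1,\dots,u_k$. By Proposition 3.1, $u^TPu\ge c\,m_k$ with probability at least $1/2$.

Given $Y$, let $g\sim\mathcal N(0,P)$ and $F=\mathbb E_g[g^{\otimes d}]/(d-1)!!$. Then

$$\langle F,u^{\otimes d}\rangle=(u^TPu)^{d/2},\qquad\|F\|^2=\frac{\mathbb E\|g\|^d}{(d-1)!!}\le\frac{(k+d)^{d/2}}{(d-1)!!}\le(Ck/d)^{d/2}.$$

Since $F$ is a function of $Y$, Cauchy–Schwarz gives

$$\tfrac12(c\,m_k)^{d/2}\le\mathbb E\big\langle F,\mathbb E[u^{\otimes d}\mid Y]\big\rangle\le(Ck/d)^{d/4}(\mathbb ER^d)^{1/2}.$$

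By (3.1), $\|R\|_d\ge c\,m_k\sqrt{d/k}\ge c\,q_d$. This completes the proof of Theorem 4.1. ∎

## Appendix D. The estimation bound

We prove Theorem 4.2(iii). Put $\bar q=Cq_{\log N}$. Theorem 4.1 and the monotonicity of $q_d/\sqrt d$ give $\|R\|_d\le\sqrt d\,\bar q$ for all even $d$. We may assume that $\lambda D\bar q$ is below a small constant, since the claim is otherwise trivial.

*Comparing second moments.* Let $g$ be a polynomial of degree at most $D$ in $W$. Its Hermite expansion gives $\mathbb E\|\nabla^jg\|^2\le D^j\,\mathbb Eg^2$. By the Leibniz rule and Cauchy–Schwarz,

$$\big\|\mathbb E\nabla^d(g^2)\big\|\le\sum_j\binom dj\,\mathbb E\big[\|\nabla^jg\|\,\|\nabla^{d-j}g\|\big]\le(4D)^{d/2}\,\mathbb Eg^2.$$

Let $f$ be a matrix with entries in $\mathcal C_D$. Apply this bound to each entry, with $Y$ fixed, and expand $\mathbb E_W\|f(Y,X+W)\|_F^2$ in powers of $X$. We obtain

$$\mathbb E_{\mathbb P}[\|f\|_F^2\mid Y]\ge(1-\zeta)\,\mathbb E_{\mathbb Q}[\|f\|_F^2\mid Y],\qquad\zeta=\sum_{d=1}^{2D}\frac{(4D)^{d/2}}{d!}\big\|\mathbb E[X^{\otimes d}\mid Y]\big\|.\tag{D.1}$$

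By (4.2) and $d!\ge(d/e)^d$,

$$\mathbb E\zeta\le\sum_{d\ge2\text{ even}}\big(4eD\lambda\|R\|_d/d\big)^{d/2}\le C\lambda D\bar q.$$

*Bounding the correlation.* By (4.1) and Cauchy–Schwarz,

$$\mathbb E_{\mathbb P}[\langle f,xx^T\rangle\mid Y]\le B\,\mathbb E_{\mathbb Q}[\|f\|_F^2\mid Y]^{1/2},\qquad B^2=\sum_{d=0}^D\frac1{d!}\big\|\mathbb E[x^{\otimes2}\otimes X^{\otimes d}\mid Y]\big\|^2.\tag{D.2}$$

Formula (2.1) gives

$$\mathbb EB^2=\sum_{0\le d\le D,\ d\text{ even}}\frac{d+1}{N_3+d}\,\pi_d\,\mathbb ER^d\le\frac1{N_3}\sum_{d\ge0}(d+1)(\lambda\sqrt D\,\bar q)^d\le\frac CN.$$

On $\{\zeta\le1/2\}$, combine (D.1) and (D.2). On the complement, which has probability at most $2\,\mathbb E\zeta$, use $\langle f,xx^T\rangle\le\|f\|_F$. Then

$$\mathbb E_{\mathbb P}\langle f,xx^T\rangle\le\Big(\sqrt{2\,\mathbb EB^2}+\sqrt{2\,\mathbb E\zeta}\Big)\big(\mathbb E_{\mathbb P}\|f\|_F^2\big)^{1/2}.$$

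Squaring gives $\mathrm{Corr}(\mathcal C_D)^2\le C(1/N+\lambda D\,q_{\log N})$. ∎
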